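\documentclass[onecolumn,pre]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Mloc}{M^{\mathrm{loc}}}
\newcommand\cin{c_\textrm{in}}
\newcommand\cout{c_\textrm{out}}

\begin{document}

\title{All-or-nothing local detection in networks with many unequal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the groups in a network differ in size, node degrees carry information about group membership that local algorithms can amplify. Simulations with a few groups have suggested that enough inequality removes the detectability transition. We analyze local algorithms rigorously for the planted partition model with any number of groups of distinct sizes. For large degree we prove that every group that is sufficiently small compared with the combined size of the smaller groups is detected in an all-or-nothing jump. Asymptotically in this size ratio, the jump lies between $1/\e$ and $1$ times an explicit threshold of Kesten--Stigum type, both constants are optimal, and the jump is triggered when a local signal-to-noise ratio reaches one. A version of the $1/\e$ bound holds at every degree. We also show that, at large degree, a single crowding number $\kappa$ of the size distribution decides up to an absolute constant whether local information suffices. If $\kappa\le1.02$, then in the large-degree limit there is no transition and local algorithms are optimal, for any number of groups. If $\kappa$ is large, there is a first-order transition and exhaustive search finds groups that no local algorithm can. In particular, for equally spaced sizes and sufficiently many groups, no amount of asymmetry removes the transition at large degree.
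\end{abstract}
\maketitle

\section{Introduction}

Much of what is known about the limits of community detection comes from model networks whose groups are statistically interchangeable. For $q$ groups of equal size, efficient algorithms succeed above the Kesten--Stigum threshold and are believed to fail below it. When $q$ is large, there is a wide region below the threshold in which the groups can still be found by exhaustive search~\cite{DKMZ,MNS1,MNS2,Massoulie,AS,BMNN}. Real networks, however, usually have many groups with a broad range of sizes.

Zhang, Moore, and Newman~\cite{ZMN} asked what becomes of this picture when the sizes differ. Degrees then depend on group membership, and belief propagation can amplify this clue using only the neighborhood of each node. In their simulations the transition disappeared for up to four groups. For five groups with equally spaced sizes it survived as a first-order jump, which shrank with growing asymmetry and ended at a critical point. They interpreted the jump as a percolation of local information, and conjectured that a distinction between local and global inference is typical of problems with broken symmetry. They also identified the obstacle to a general theory. With unequal groups there is no trivial fixed point, so the linear stability calculation that gives the Kesten--Stigum threshold is unavailable.

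In this paper we give a replacement for that calculation that applies to arbitrary distinct sizes. Let the groups contain fractions $\gamma_1>\dots>\gamma_q$ of the $n$ nodes, let the edge probabilities be $\cin/n$ within groups and $\cout/n$ between them, and define
\begin{equation}
\lambda=\frac{(\cin-\cout)^2}{\cout},\qquad
\Gamma_a=\sum_{b\ge a}\gamma_b,\qquad
\Lambda_a=\max_{j\le a}\frac{\Gamma_j}{\gamma_j^2},\qquad
\kappa=\max_a\frac{\Gamma_a}{\gamma_a}.
\label{eq:defs}
\end{equation}
We call $\kappa$ the \emph{crowding number}. For nearly equal groups it is close to~$q$.

Our main result is that, at large degree, any group for which $\gamma_a\Lambda_a$ is large passes in a single jump from being almost entirely missed by every local algorithm to being almost entirely recovered by belief propagation. The jump occurs at a value $\lambda=\lambda_a$ with
\begin{equation}
\Lambda_a/\e\;\le\;\lambda_a\;\le\;(1+o(1))\,\Lambda_a ,
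\label{eq:window}
\end{equation}
where $o(1)\to0$ as $\gamma_a\Lambda_a\to\infty$, uniformly in $q$ and in the sizes. Neither constant can be improved. The position of the jump within this window is set by a simple rule: it occurs when the local signal-to-noise ratio of some group reaches $1+o(1)$.

We then turn to the critical point, again at large degree. If $\kappa\le1.02$, the limiting accuracy is a smooth function of $\lambda$ and local algorithms are asymptotically optimal, whatever the value of~$q$. If $\kappa$ exceeds a large absolute constant, there is a first-order transition, and below it there is a region in which global search succeeds on a group that defeats all local algorithms. Equally spaced sizes have $\kappa>q/2$ at every level of asymmetry, so for large $q$ their line of transitions has no endpoint.

Section~\ref{sec:model} defines the model and our measure of accuracy, and Section~\ref{sec:known} reviews the earlier results on which we build. In Section~\ref{sec:unequal} we prove bounds valid at every degree, and then establish the jump and locate it. Section~\ref{sec:critical} treats the crowding number, and Section~\ref{sec:conclusions} summarizes the results and their limitations.

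\section{The planted partition model}
\label{sec:model}

Each of $n$ nodes is placed independently in group $a\in\{1,\dots,q\}$ with probability $\gamma_a$, where $q\ge2$ and $\gamma_1>\dots>\gamma_q>0$. The differences between sizes may be arbitrarily small. Nodes in groups $a$ and $b$ are joined independently with probability $c_{ab}/n$, where $c_{ab}=\cout+\epsilon\,\delta_{ab}$ and $\epsilon=\cin-\cout$. We assume throughout that $\cin,\cout>0$ and $\epsilon\ne0$; both signs of $\epsilon$ are allowed. The parameters are known and are held fixed as $n\to\infty$. The mean degrees $c_a=\cout+\epsilon\gamma_a$ of the groups are all different. For a set $S$ of groups we write $\gamma_S=\sum_{b\in S}\gamma_b$, and similarly for other vectors.

\subsection{Local algorithms and belief propagation}

A \emph{local algorithm} makes its decision about a node from the neighborhood of that node out to a radius $t$, possibly using independent random numbers. The radius is arbitrary but does not grow with~$n$. As $n\to\infty$ the neighborhood converges in law to a random tree. The group $s$ of the root has distribution~$\gamma$, and a node in group $a$ has an independent Poisson number, with mean $c_{ab}\gamma_b$, of children in each group~$b$. Neighborhoods of distinct nodes are asymptotically independent, so the fraction of a group on which a local rule takes a given value converges in probability to the corresponding probability on the tree.

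Let $\mu(t)$ be the vector of posterior probabilities of $s$ given the unlabeled tree to depth~$t$. It obeys the belief propagation recursion
\begin{equation}
\mu_a(t+1)\propto\gamma_a\,\e^{-c_a}\prod_k\bigl(\cout+\epsilon\,\mu_a^k(t)\bigr),\qquad \mu(0)=\gamma,
\label{eq:bp}
\end{equation}
where $k$ runs over the children of the root. By Bayes' rule, given $s=a$ the depth-$t$ subtrees $\omega$ of the children form a Poisson process with intensity
\begin{equation}
\nu_a(\omega)=\bigl(\cout+\epsilon\,\mu_a(t;\omega)\bigr)\Pr[\omega].
\label{eq:intensity}
\end{equation}
Writing $\E_a$ for expectation given $s=a$, we also have $\E[\mu_a g]=\gamma_a\E_a[g]$ for any function $g$ of the observations.

The matrices $M(t)=\E[\mu(t)\mu(t)^T]$ increase with $t$ in the positive semidefinite order $\preceq$, because $\mu(t)$ is a martingale. We denote their limit by $\Mloc$ and define the \emph{local accuracy} for group $a$ to be
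\begin{equation}
R_a=\Mloc_{aa}/\gamma_a=\lim_{t\to\infty}\E_a[\mu_a(t)].
\end{equation}
The marginal overlap of Ref.~\cite{ZMN} is $\sum_a\gamma_aR_a$, and guessing from the prior corresponds to $R_a=\gamma_a$.

This quantity controls all local algorithms. Suppose a local rule selects the root on an event~$A$. Its \emph{precision} for group $a$ is $\Pr[s=a\mid A]$ and its \emph{recall} is $\Pr[A\mid s=a]$. By the Cauchy--Schwarz inequality their product is
\begin{equation}
\frac{(\E[\mu_a(t)1_A])^2}{\gamma_a\Pr[A]}\le R_a .
\end{equation}
Conversely, the rule $\mu_a(t)>\frac12$ errs with probability at most $2\E[\mu_a(t)(1-\mu_a(t))]$, which tends to $2\gamma_a(1-R_a)$. Its precision and recall are therefore both close to one when $R_a$ is close to one and $t$ is large.

To compare with global algorithms, suppose that the groups of the nodes at depth $t$ are also revealed. Equations~\eqref{eq:bp} and~\eqref{eq:intensity} still hold, with a different initial condition, and the second-moment matrices now decrease to a limit~$M^+$. If $\mu^{\rm net}$ is the exact posterior of a node given the entire network, then
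\begin{equation}
\limsup_{n\to\infty}\E\,|\mu^{\rm net}-\mu(t)|^2\le\Tr M^+-\Tr M(t).
\label{eq:oracle}
\end{equation}
This is the usual oracle bound~\cite{MNS1,MX}. Revealing the groups of all nodes at distance $t'$ or more can only increase $\E|\mu^{\rm net}|^2$. After they are revealed, the absent edges at each remaining node $v$ contribute a factor $(1+o(1))\e^{-c_{s_v}}$ to the likelihood, so the posterior converges to the one on the tree. Letting $t'\to\infty$ gives $\limsup\E|\mu^{\rm net}|^2\le\Tr M^+$, while $\E[\mu^{\rm net}\cdot\mu(t)]=\E[\mu_s(t)]\to\Tr M(t)$.

\section{Known thresholds}
\label{sec:known}

Two extreme cases have well-understood thresholds. For $q$ equal groups at large degree, the Kesten--Stigum threshold~\cite{KS,DKMZ} is $\lambda\gamma_1^2=1$. For one small dense group in an otherwise structureless network, Montanari~\cite{Montanari} proved that the threshold for local algorithms at large degree is $\lambda\gamma_1^2=1/\e$, and that exhaustive search succeeds far below it. Hajek, Wu, and Xu~\cite{HWX} extended the local threshold to groups of sublinear size. The constant $1/\e$ goes back to work on hidden cliques~\cite{DM}, and all-or-nothing behavior of message passing is also known for a single sparse spike in a random matrix~\cite{BMR}. Equation~\eqref{eq:window} says that these two constants are the extremes over all size distributions.

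Between these cases, sharp rigorous results on optimal accuracy mostly concern two groups or symmetric models. Yu and Polyanskiy~\cite{YP} proved uniqueness of the nontrivial belief propagation fixed point for two symmetric groups. Mossel and Xu~\cite{MX} proved that local algorithms are optimal at large degree for two groups of equal size and unequal degree, and found numerical evidence of a gap for very unequal sizes. Groups of unequal size but equal degree, for which a trivial fixed point still exists, are treated in Refs.~\cite{CLM,RSZ,RMV}. For several groups of different sizes, Ailon, Chen, and Xu~\cite{ACX} showed in denser networks that small groups can be reached by first removing large ones, and the form of $\Lambda_a$ reflects their idea. Recently Li and Peel~\cite{LP} computed spectral thresholds for networks with two classes of group size, and observed numerically that belief propagation can do better on the small groups.

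Our proofs borrow several tools. The exponential second-moment recursion behind the constant $1/\e$ comes from Refs.~\cite{Montanari,HWX}; we close it for many groups by tracking a diameter. The linear estimator in Theorem~\ref{thm:any}(b) is that of Kesten and Stigum~\cite{KS}. The Gaussian approximation at large degree is standard~\cite{Sly,MX,LKZ}, and our stability condition is of de Almeida--Thouless type~\cite{AT}. The main new step is to show that this condition forces all-or-nothing behavior at a fixed point that cannot be written down.

\section{Networks with many unequal groups}
\label{sec:unequal}

\subsection{Bounds at any degree}

We begin with two bounds that need no approximation.

\begin{theorem}
\label{thm:any}
Let $c_-=\min(\cin,\cout)$ and $c_+=\max_ac_a$.

(a) If $\epsilon^2\gamma_j^2\le c_-\Gamma_j/\e$, then $R_a\le\e\gamma_a/\Gamma_j$ for every $a\ge j$.

(b) For every $a$ we have $R_a\ge1-c_+/(\epsilon^2\gamma_a^2)$.
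\end{theorem}

\begin{proof}
(a) Let $P_a$ be the law of the depth-$(t+1)$ tree given $s=a$, and let $P=\sum_k\gamma_kP_k$, so that $\mu_a(t+1)=\gamma_aP_a/P$. The likelihood formula for Poisson processes gives
\begin{equation}
\sum\frac{P_aP_b}{P_k}=\exp\,\langle\nu_a-\nu_k,\nu_b-\nu_k\rangle_k,\qquad
\langle f,g\rangle_k=\sum_\omega\frac{f(\omega)g(\omega)}{\nu_k(\omega)},
\label{eq:poisson}
\end{equation}
where the first sum is over trees. By Eq.~\eqref{eq:intensity}, for every $k$,
\begin{equation}
\|\nu_a-\nu_b\|_k^2\le D_{ab}(t):=\frac{\epsilon^2}{c_-}\,\E\bigl(\mu_a(t)-\mu_b(t)\bigr)^2 .
\end{equation}
For any nonempty set $S$ of groups, convexity of $1/x$ gives $1/P\le\gamma_S^{-2}\sum_{k\in S}\gamma_k/P_k$. Hence
\begin{equation}
M_{aa}(t+1)\le\frac{\gamma_a^2}{\gamma_S}\,\exp\Bigl(\max_{k\in S}D_{ak}(t)\Bigr).
\label{eq:chi}
\end{equation}

First take $j=1$. We claim that $D_{ab}(t)\le1$ for all $a,b,t$. This holds at $t=0$; suppose it holds at~$t$. Fix $k$ and put $x^2=\sum P_a^2/P_k$ and $y^2=\sum P_b^2/P_k$, so that $x,y\in[1,\sqrt\e]$. Equation~\eqref{eq:poisson} and polarization give $\sum P_aP_b/P_k\ge xy/\sqrt\e$. Therefore
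\begin{equation}
\sum\frac{(P_a-P_b)^2}{P_k}\le x^2+y^2-\frac{2xy}{\sqrt\e}
\le\max\bigl\{2-2/\sqrt\e,\ \e-1,\ 2\e-2\sqrt\e\bigr\}<\e,
\end{equation}
since a convex function on a square is largest at a corner. The function $(\alpha,\beta)\mapsto\sum(\alpha P_a-\beta P_b)^2/P_k$ is also convex, and we have shown that it is at most $\e\gamma_1^2$ at each corner of $[0,\gamma_1]^2$. Thus
\begin{equation}
D_{ab}(t+1)\le\frac{\epsilon^2}{c_-}\sum_k\gamma_k\sum\frac{(\gamma_aP_a-\gamma_bP_b)^2}{P_k}
\le\frac{\e\,\epsilon^2\gamma_1^2}{c_-}\le1 .
\end{equation}
This proves the claim, and Eq.~\eqref{eq:chi} with $S$ the set of all groups gives $R_a\le\e\gamma_a$.

For general $j$, reveal the group of every node that belongs to one of the groups $1,\dots,j-1$. This can only increase $R_a$. The revealed children of an unrevealed node, together with their descendants, have a law that does not depend on that node's group, so they can be discarded. If the root is unrevealed, what remains is the tree for the model with sizes $\gamma_a/\Gamma_j$, $a\ge j$, and parameters $\Gamma_j\cin,\Gamma_j\cout$. The case $j=1$ applied to that model gives the result.

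(b) Call a function $f$ of the tree unbiased if $\E_bf=\delta_{ab}$ for all~$b$. The $r$th factorial moment of the root's degree in group $b$ is $c_b^r$, and the $c_b$ are distinct. By Lagrange interpolation some polynomial $f_1$ in the degree is therefore unbiased. Define
\begin{equation}
f_{t+1}=\frac1{\epsilon\gamma_a}\Bigl(\sum_kf_t(\omega_k)-\cout\gamma_a\Bigr),
\end{equation}
where the $\omega_k$ are the subtrees of the children. If $f_t$ is unbiased, then given $s=b$ the sum has mean $c_{ba}\gamma_a$ and variance $\sum_lc_{bl}\gamma_l\E_lf_t^2$. So $f_{t+1}$ is unbiased and $\E f_{t+1}^2\le\gamma_a+\theta\,\E f_t^2$, where $\theta=c_+/(\epsilon^2\gamma_a^2)$. We may assume $\theta<1$, and then $\limsup\E f_t^2\le\gamma_a/(1-\theta)$. The result follows from $\gamma_a^2=(\E[f_t\mu_a(t)])^2\le M_{aa}(t)\,\E f_t^2$.
\end{proof}

\subsection{The limit of large degree}
\label{sec:gauss}

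From now on we fix the sizes and let $\cout\to\infty$ with $\epsilon^2/\cout\to\lambda\in(0,\infty)$. Any limit of $\Mloc$ along such a sequence will be called a \emph{limit state} at~$\lambda$. The radius $t$ is sent to infinity before the degree, so limit states describe the best local algorithm of any radius.

Given a positive semidefinite $q\times q$ matrix $K$, choose vectors $u_a\in\mathbb R^q$ with $u_a\cdot u_b=K_{ab}$, and suppose we observe $y=u_s+z$ with $z$ a standard Gaussian vector. Let $\mu$, without an argument, denote the posterior of $s$ given $y$, and put
\begin{equation}
\Phi(K)=\E[\mu\mu^T],\qquad C=\diag(\mu)-\mu\mu^T .
\end{equation}
The map $\Phi$ is continuous, and it is smooth on positive definite matrices. Adding $hA$ to $K$, with $A\succeq0$ and $h>0$, amounts to making an independent extra observation. This changes $\mu$ by a martingale increment $\sqrt h\,CA^{1/2}z'+O(h)$, with $z'$ standard Gaussian. Hence $\Phi$ is increasing for $\preceq$, and its derivative in the direction $A$ is $\E[CAC]$, as is well known~\cite{PP}.

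Let $V$ be the space of vectors whose entries sum to zero. All of our second-moment matrices lie in the affine space $\cA=\gamma\gamma^T+\mathrm{Sym}(V)$, where $\mathrm{Sym}(V)$ consists of the symmetric matrices with zero row sums. For positive definite $M\in\cA$, the derivative of $M\mapsto\Phi(\lambda M)$ is the operator
\begin{equation}
\cL A=\lambda\,\E[CAC],\qquad A\in\mathrm{Sym}(V).
\end{equation}
It is self-adjoint and positive semidefinite for the trace inner product. If $C\preceq\diag(d_a)$ for some random variables $d_a$, then $\Tr(ACAC)\le\sum_{ab}A_{ab}^2d_ad_b$, and so
\begin{equation}
\|\cL\|\le\lambda\max_a\E\,d_a^2 .
\label{eq:norm}
\end{equation}
Since $v^TCv=\sum_a\mu_av_a^2-(\mu\cdot v)^2=\sum_{a<b}\mu_a\mu_b(v_a-v_b)^2$, we always have
\begin{equation}
C\preceq\diag(\mu_a)\qquad\text{and}\qquad C\preceq\diag\bigl(2\mu_a(1-\mu_a)\bigr).
\label{eq:Cbounds}
\end{equation}

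\begin{lemma}
\label{lem:clt}
As $\cout\to\infty$ with $\epsilon^2/\cout\to\lambda$, we have $M(t+1)=\Phi(\lambda M(t))+o(1)$ uniformly in~$t$. The same holds when the groups at depth $t$ are revealed.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:bp}, $\mu_b(t+1)\propto\gamma_b\e^{\ell_b}$ with $\ell_b=-\epsilon\gamma_b+\sum_k\log(1+\epsilon\mu_b^k(t)/\cout)$. Given $s=a$, the vector $\ell$ is a shifted compound Poisson vector with rate $O(\cout)$ and jumps $O(\cout^{-1/2})$. Expand the logarithm and use Eq.~\eqref{eq:intensity}. The mean of $\ell_b$ is $\lambda(M_{ab}(t)-\frac12M_{bb}(t))+o(1)$, the covariance is $\lambda M(t)+o(1)$, and the remainder in the log-characteristic function is $o(1)$ at each fixed argument. These errors are uniform in $t$ because $0\le\mu_b\le1$.

The Gaussian log-likelihoods $u_b\cdot y-\frac12|u_b|^2$ for $K=\lambda M(t)$ have the same limiting mean and covariance. The posterior is a bounded continuous function of the log-likelihoods, so the claim holds along every sequence of degrees and times on which $M(t)$ converges. Compactness gives uniformity.
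\end{proof}

The iteration $M\mapsto\Phi(\lambda M)$ started from $\gamma\gamma^T$ increases to the least fixed point, which we call~$M_\lambda$. Each iterate is continuous and nondecreasing in~$\lambda$, so $M_\lambda$ is nondecreasing and left-continuous. The first iterate corresponds to the scalar observation $y=\sqrt\lambda\gamma_s+z$. Its posteriors are linearly independent functions of $y$, because the sizes are distinct. Hence $M_\lambda$ is positive definite.

Call $B\in\cA$ a \emph{barrier} if $B\succeq\gamma\gamma^T$ and $B-\Phi(\lambda B)$ is positive definite on~$V$. By Lemma~\ref{lem:clt} and induction, $M(t)\preceq B$ for all $t$ once the degree is large. Thus every limit state lies below every barrier.

\begin{lemma}
\label{lem:stable}
Every limit state $M$ at $\lambda$ satisfies $M=\Phi(\lambda M)$ and $M_\lambda\preceq M\preceq M_{\lambda'}$ for all $\lambda'>\lambda$. The matrix $M_\lambda$ is itself a limit state. In the Gaussian model with $K=\lambda M$, for any limit state~$M$,
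\begin{equation}
\lambda\,\E\bigl[\mu_a^2(1-\mu_a)^2\bigr]\le1\qquad\text{for every }a.
\label{eq:stable}
\end{equation}
\end{lemma}

\begin{proof}
Letting $t\to\infty$ in Lemma~\ref{lem:clt} shows that $M$ is a fixed point, so $M\succeq M_\lambda$. The matrix $M_{\lambda'}-\Phi(\lambda M_{\lambda'})$ is an integral of $\E[CM_{\lambda'}C]$ over signal strengths between $\lambda$ and $\lambda'$, and is therefore positive definite on~$V$. So $M_{\lambda'}$ is a barrier. To see that $M_\lambda$ is a limit state, take $\lambda_r\uparrow\lambda$. Limit states at $\lambda_r$ lie between $M_{\lambda_r}$ and $M_\lambda$, so they converge to $M_\lambda$, and a diagonal sequence does the same.

Next we show that $\|\cL\|\le1$ at~$M$. Replacing $A$ by its matrix absolute value does not decrease $\Tr(A\,\cL A)$, so $\cL$ has an eigenvector $A\succeq0$ with eigenvalue $\|\cL\|$. Since $K$ is positive definite, $\mu$ has full support in the simplex. For $v,w\in V$, the polynomial
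\begin{equation}
v^TCw=\sum_{a<b}\mu_a\mu_b(v_a-v_b)(w_a-w_b)
\end{equation}
vanishes on the simplex only if $w_a=w_b$ whenever $v_a\ne v_b$. If $v\ne0$, this makes $w$ constant and hence zero. So $\cL$ maps every nonzero positive semidefinite element of $\mathrm{Sym}(V)$ to one that is positive definite on~$V$. In particular $A$ is positive definite on~$V$.

Now put $B=M-hA$, so that $B-\Phi(\lambda B)=h(\|\cL\|-1)A+o(h)$. The covariance $M-\gamma\gamma^T$ of $\mu$ is positive definite on $V$, so $B\succeq\gamma\gamma^T$ for small~$h>0$. If $\|\cL\|>1$, then $B$ is a barrier, which gives the contradiction $M\preceq M-hA$.

Finally, let $v$ be the projection of the $a$th coordinate vector onto~$V$. Then $v^TCv=\mu_a(1-\mu_a)$ and $\lambda\E(v^TCv)^2\le\|\cL\|\,|v|^4\le1$.
\end{proof}

\subsection{All or nothing}

Define
\begin{equation}
T_a=\lambda\gamma_a,\qquad \tau_a=T_aR_a .
\end{equation}
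We use this notation both at finite degree and for a limit state $M$, where $R_a=M_{aa}/\gamma_a$. In a limit state $\tau_a=|u_a|^2$. Thus $\tau_a$ is the signal-to-noise ratio that local information achieves for group~$a$, and $T_a$ is the value it would have if the groups of all other nodes were known.

Fix a tolerance $\eta\in(0,\frac1{20}]$. We say that group $a$ is
\begin{equation}
\text{\emph{hidden} if }\ R_a\le\frac{1+\eta}{T_a},\qquad\qquad
\text{\emph{found} if }\ R_a\ge1-\frac{\eta}{T_a}.
\end{equation}
For large $T_a$ these describe accuracies near zero and near one. The next theorem says that nothing else can occur.

\begin{theorem}
\label{thm:aon}
There is a constant $T_0$, depending only on $\eta$, with the following property. For any $q$, any distinct sizes, and any finite $\lambda_{\max}$, there is a $c_0$ such that if $\cout\ge c_0$ and $\lambda\le\lambda_{\max}$, then every group with $T_a\ge T_0$ is either hidden or found.
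\end{theorem}

In the rest of this subsection $M$ is a limit state, and expectations refer to the Gaussian model with $K=\lambda M=\lambda\E[\mu\mu^T]$. We first bound the confusion between groups. Let $m_a$ be the distance from $u_a$ to the convex hull of the other vectors~$u_b$.

\begin{lemma}
\label{lem:margin}
We have $m_a^2\ge T_a(3R_a-2)$ and $m_a\ge\sqrt{\tau_a}-2$. For any set $S$ of groups not containing~$a$,
\begin{equation}
\E[\mu_a\mu_S]\le\tfrac12\sqrt{\gamma_a\gamma_S}\;\e^{-m_a^2/8}.
\label{eq:conf}
\end{equation}
\end{lemma}

\begin{proof}
For some probability vector $\rho$ on the other groups, $m_a^2=\lambda\E(\mu_a-\bar\mu)^2$, where $\bar\mu=\sum_b\rho_b\mu_b\le1-\mu_a$. The first bound follows from $(\mu_a-\bar\mu)^2\ge\mu_a^2-2\mu_a(1-\mu_a)$. The second follows from
\begin{equation}
\mu_a\le\max(2\mu_a-1,0)+2\mu_a(1-\mu_a)\le|\mu_a-\bar\mu|+2\mu_a(1-\mu_a),
\end{equation}
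together with the triangle inequality in $L^2$ and Eq.~\eqref{eq:stable}.

Let $p_a$ and $p_S$ be the densities of $y$ given $s=a$ and given $s\in S$. The unconditional density is at least $2\sqrt{\gamma_a\gamma_Sp_ap_S}$, so $\E[\mu_a\mu_S]\le\frac12\sqrt{\gamma_a\gamma_S}\int\!\sqrt{p_ap_S}$. Choose a unit vector $v$ with $v\cdot(u_b-u_a)\ge m_a$ for all $b\ne a$, and put $g=\frac12m_a\,v\cdot(y-u_a)$. Then $\int p_a\e^g=\e^{m_a^2/8}$ and $\int p_S\e^{-g}\le\e^{-3m_a^2/8}$, and Cauchy--Schwarz gives Eq.~\eqref{eq:conf}.
\end{proof}

To sum these bounds uniformly in $q$ we use Theorem~\ref{thm:any}. Call group $a$ \emph{active} if $\Gamma_j<3\lambda\gamma_j^2$ for all $j\le a$. Since $c_-/\cout\to1$ and $\e<3$, part (a) of that theorem shows that an inactive group has $\tau_a\le\e/3$, and so is hidden.

There are few active groups. Those with $x\le T_b\le2x$ have total size at most $12x^2/\lambda$, as we see by applying the definition to the largest of them. Each has size at least $x/\lambda$, so there are at most $12x$ of them. Summing over dyadic ranges, for any $\beta>\beta'>0$,
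\begin{equation}
\sum_{b\text{ active},\ T_b\ge x}T_b^2\,\e^{-\beta T_b}\le\e^{-\beta'x}
\label{eq:count}
\end{equation}
once $x$ exceeds a constant depending only on $\beta$ and $\beta'$.

Call group $b$ \emph{good} if $R_b\ge\frac9{10}$. A good group has $m_b^2/8\ge T_b/12$ by Lemma~\ref{lem:margin}, and it is active if $T_b\ge2$. Let $H$ be a set of good groups, not containing $a$, all with $T_b\ge\max(x,T_a/10)$. Equations~\eqref{eq:conf} and~\eqref{eq:count} give, for $x$ above an absolute constant,
\begin{equation}
\lambda\,\E[\mu_a\mu_H]\le\tfrac12\sum_{b\in H}\sqrt{T_aT_b}\;\e^{-T_b/12}\le\e^{-x/13}.
\label{eq:harmless}
\end{equation}

Finally, let $i$ be the largest group that is not good. We call it the \emph{front}. If all groups are good, we set $i=q+1$ and $\gamma_i=0$.

\begin{proposition}
\label{prop:main}
There is a constant $T_*$, depending only on $\eta$, such that the following hold in every limit state.

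(i) Every group with $T_a\ge10T_*$ is hidden or found.

(ii) Suppose $T_i\ge10T_*$, and let $G$ be the set of good groups with $\gamma_b\ge\gamma_i/10$. The groups in $G$ are active and found, with $1-R_b\le\e^{-T_b/13}$. All other groups are hidden, and those with $\gamma_b<\gamma_i/10$ have $\tau_b\le\frac12$. Moreover $\lambda\E[\mu_i\mu_G]\le1$ and $\tau_i\ge(1-\eta)\lambda\gamma_i^2/\Gamma_i$.
\end{proposition}

\begin{proof}
\emph{Step 1: groups not much smaller than the front.} Let $a$ be an active group with $\gamma_a\ge\gamma_i/10$, and write $T=T_a$. We show that for large $T$ it is either hidden, or found with $1-R_a\le\e^{-T/13}$. All error terms in this step depend on $T$ alone.

Put $j=\min(a,i)$. Divide the groups other than $a$ into $H=\{b<j\}$ and the remainder~$S$. The groups in $H$ are good and larger than~$a$, and $\gamma_S\le\Gamma_j<3\lambda\gamma_j^2\le300\,T\gamma_a$. By Eqs.~\eqref{eq:conf} and~\eqref{eq:harmless},
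\begin{equation}
T(1-R_a)=\lambda\E[\mu_a\mu_H]+\lambda\E[\mu_a\mu_S]\le\e^{-T/13}+9\,T^{3/2}\e^{-m_a^2/8}.
\label{eq:boot}
\end{equation}
If $\tau_a\ge\log^2T$, then $m_a\ge\log T-2$, and the right side tends to zero with increasing~$T$. So $a$ is good and $m_a^2/8\ge T/12$. A second use of Eq.~\eqref{eq:boot} gives $T(1-R_a)\le2\e^{-T/13}$, as required.

Suppose instead that $\tau_a<\log^2T$. Given $s=a$, the log-odds
\begin{equation}
X=\log\frac{\mu_a}{1-\mu_a}=-\log\sum_{b\ne a}\frac{\gamma_b}{\gamma_a}\exp\Bigl((u_b-u_a)\cdot z-\tfrac12|u_b-u_a|^2\Bigr)
\end{equation}
is a concave function of~$z$. Let $F(x)=\Pr[X\ge x\mid s=a]$, and let $\mathcal N$ be the standard normal distribution function. Ehrhard's inequality~\cite{Ehrhard} states that for nonempty convex sets $A,B$ and $0\le\theta\le1$,
\begin{equation}
\mathcal N^{-1}\bigl(\Pr[z\in\theta A+(1-\theta)B]\bigr)\ge\theta\,\mathcal N^{-1}\bigl(\Pr[z\in A]\bigr)+(1-\theta)\,\mathcal N^{-1}\bigl(\Pr[z\in B]\bigr).
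\end{equation}
Applied to the sets $\{X\ge x\}$, it shows that $\mathcal N^{-1}(F(x))$ is concave in~$x$.

We estimate $F$ at two points. We have $\E_a[\mu_S/\mu_a]=\gamma_S/\gamma_a\le300T$, and $\E_a\mu_H\le\frac18$ by Eq.~\eqref{eq:harmless}. By Markov's inequality, with probability at least $\frac12$ both $\mu_S\le1200T\mu_a$ and $\mu_H\le\frac12$ hold, and these imply $\mu_a\ge1/(2500T)$. Thus
\begin{equation}
F(x_1)\ge\tfrac12,\qquad x_1=-\log(2500T).
\end{equation}
On the other hand $\E_a\mu_a\le T^{-1}\log^2T$, and $X\ge x$ implies $\mu_a\ge\e^x/2$ when $x\le0$. Thus
\begin{equation}
F(x_2)\le\tfrac14,\qquad x_2=\log(8T^{-1}\log^2T).
\end{equation}
These points are only $O(\log\log T)$ apart. Let $x_3=-\frac12\log T$. Since $\mathcal N^{-1}(\frac14)<-\frac23$, concavity gives
\begin{equation}
\mathcal N^{-1}(F(x_3))\le-\frac23\,\frac{x_3-x_1}{x_2-x_1}\le-\frac{\log T}{3\log(20000\log^2T)},
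\end{equation}
and hence $F(x_3)=o(1/T)$. When $X<x_3$ we have $\mu_a<T^{-1/2}$. Therefore
\begin{equation}
\tau_a=T\,\E_a\mu_a\le\frac{T\,\E_a[\mu_a(1-\mu_a)^2]}{(1-T^{-1/2})^2}+TF(x_3)\le1+o(1),
\end{equation}
because the numerator of the fraction is the left side of Eq.~\eqref{eq:stable}. So $a$ is hidden. We choose $T_*$ large enough that this step applies whenever $T\ge T_*$.

\emph{Step 2: the hidden groups have large total size.} Assume $T_i\ge10T_*$. Every group with $\gamma_b\ge\gamma_i/10$ is either inactive or covered by Step~1. So those in $G$ are found, and the others, including~$i$, are hidden. Equation~\eqref{eq:harmless} gives $\lambda\E[\mu_i\mu_G]\le1$, and then Cauchy--Schwarz gives
\begin{equation}
\gamma_i^2(1-1/T_i)^2\le\bigl(\E[\mu_i(1-\mu_G)]\bigr)^2\le M_{ii}\,(1-\gamma_G).
\end{equation}
For large $T_*$ this says that $\tau_i(1-\gamma_G)\ge(1-\eta)\lambda\gamma_i^2$. Since $1-\gamma_G\le\Gamma_i$, the last claim of (ii) follows.

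Since $\tau_i\le1+\eta$, we also get $1-\gamma_G\ge0.9\lambda\gamma_i^2$. The active groups smaller than $\gamma_i/10$ have total size at most $0.03\lambda\gamma_i^2$, and every other group outside $G$ is already known to be hidden. So the set $S$ of hidden groups has $\gamma_S\ge0.8\lambda\gamma_i^2$.

\emph{Step 3: groups much smaller than the front.} Still assuming $T_i\ge10T_*$, let $\gamma_a<\gamma_i/10$. We return to the sequence of finite-degree models that defines~$M$ and write $\tilde\lambda=\epsilon^2/c_-$, which tends to~$\lambda$. Far enough along the sequence, $\tilde\lambda\gamma_a^2/\gamma_S\le\frac1{50}$, and $\tilde\lambda M_{kk}(t)\le\tilde\lambda\Mloc_{kk}\le2$ for all $k\in S$ and all~$t$. Put $\xi_t=\tilde\lambda M_{aa}(t)$. Then $D_{ak}(t)\le\xi_t+2$ for $k\in S$, so Eq.~\eqref{eq:chi} gives
\begin{equation}
\xi_0\le\tfrac1{50},\qquad\xi_{t+1}\le\tfrac1{50}\,\e^{\xi_t+2}.
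\end{equation}
By induction $\xi_t\le\frac12$ for all $t$, and so $\tau_a\le\frac12$. This completes (ii).

For (i), a group with $T_a\ge10T_*$ is either inactive, or covered by Step~1, or smaller than $\gamma_i/10$. In the last case (ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aon}]
Put $\eta'=\eta^2/5$ and $T_0=30\,T_*(\eta')$. If the theorem failed for some sizes and some $\lambda_{\max}$, compactness would give a limit state and a group with $T_a\ge T_0$, $\tau_a\ge1+\eta$, and $T_a(1-R_a)\ge\eta$. This contradicts Proposition~\ref{prop:main}(i) with tolerance~$\eta'$.
\end{proof}

\subsection{Position of the transition}

In the next theorem $R_a$ and $\tau_a$ are evaluated at the fixed point $M_\lambda$, and $T_0$ is the constant just chosen.

\begin{theorem}
\label{thm:where}
For any $q$ and any distinct sizes, let $a$ be a group with $\gamma_a\Lambda_a\ge T_0$.

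(a) There is a number $\lambda_a$, with $\Lambda_a/\e\le\lambda_a\le(1+\eta)\Lambda_a$, such that $a$ is hidden for $\lambda\le\lambda_a$ and found for $\lambda>\lambda_a$. For each fixed $\lambda\ne\lambda_a$ the same holds in the network once $\cout$ is large enough.

(b) At $\lambda=\lambda_a$ some group $b$ with $\gamma_b\ge\gamma_a/10$ has $|\tau_b-1|\le\eta$. Conversely, any group that has $T_b\ge T_0$ and $\tau_b\ge1-\eta$ at some $\lambda$ is found at $(1+3\eta)\lambda$.

(c) Among sizes that satisfy the hypothesis for $a=1$, some have $\lambda_1\ge(1-\eta)\Lambda_1$ and others have $\lambda_1\le(1+\eta)\Lambda_1/\e$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:main} with tolerance $\eta'=\eta^2/5$ throughout.

(a) The function $\tau_a=\lambda(M_\lambda)_{aa}$ is increasing, unbounded, and left-continuous. Let $\lambda_a$ be the largest $\lambda$ at which $\tau_a\le1+\eta'$. Theorem~\ref{thm:any}(a) gives $\tau_a\le1$ for $\lambda<\Lambda_a/\e$, so $\lambda_a\ge\Lambda_a/\e$. For $\lambda\ge\Lambda_a/\e$ we have $T_a\ge10T_*$, so $a$ is found whenever $\lambda>\lambda_a$.

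Suppose $a$ were hidden at $\lambda=(1+\eta)\Lambda_a$. Then the front satisfies $i\le a$, and Proposition~\ref{prop:main}(ii) gives
\begin{equation}
1+\eta'\ge\tau_i\ge(1-\eta')\lambda\gamma_i^2/\Gamma_i\ge(1-\eta')(1+\eta),
\end{equation}
which is false. The statement about finite degree follows from $\eta'<\eta$ and the bounds $M_\lambda\preceq M\preceq M_{\lambda'}$ of Lemma~\ref{lem:stable}.

(b) At $\lambda=\lambda_a$ group $a$ is hidden, so $i\le a$ and Proposition~\ref{prop:main}(ii) applies. Suppose that $\tau_b\le1-\eta$ for every $b\notin G$. Split a vector $v$ into its parts $v'$ outside $G$ and $v''$ on~$G$. Then
\begin{equation}
v^TCv\le(1+\eta/2)\,v'^TCv'+(1+2/\eta)\,v''^TCv'' .
\end{equation}
By Eq.~\eqref{eq:Cbounds}, we may take $d_b=(1+\eta/2)\mu_b$ outside $G$ and $d_b=2(1+2/\eta)\mu_b(1-\mu_b)$ on $G$ in Eq.~\eqref{eq:norm}. Using $4\mu_b(1-\mu_b)\le1$ and $\lambda\E[\mu_b(1-\mu_b)]=T_b(1-R_b)$, we obtain
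\begin{equation}
\|\cL\|\le\max\bigl\{(1+\eta/2)^2(1-\eta),\ (1+2/\eta)^2\eta'\bigr\}<1 .
\end{equation}
The implicit function theorem then provides fixed points for $\lambda$ slightly above $\lambda_a$ that converge to $M_{\lambda_a}$ as $\lambda\downarrow\lambda_a$. The least fixed point $M_\lambda$ lies between these and $M_{\lambda_a}$, so it is continuous at~$\lambda_a$. This contradicts~(a). Hence some hidden group has $\tau_b>1-\eta$, and such a group must have $\gamma_b\ge\gamma_i/10\ge\gamma_a/10$.

For the converse, $\tau_b/\lambda$ is nondecreasing. At $(1+3\eta)\lambda$ we therefore have $\tau_b\ge(1+3\eta)(1-\eta)>1+\eta$, so $b$ is not hidden and must be found.

(c) Note that $\Lambda_1=\gamma_1^{-2}$, so the hypothesis holds whenever $\gamma_1$ is small. For the first example take $q$ large and $\lambda=(1-\eta)q^2$, and let $\Pi$ be the projection onto~$V$. When the sizes are exactly equal, $K=\lambda\gamma\gamma^T$ carries no information and $C=\Pi/q$. Therefore
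\begin{equation}
\Phi\bigl(\lambda(\gamma\gamma^T+h\Pi)\bigr)=\gamma\gamma^T+(1-\eta)h\Pi+o(h),
\end{equation}
and $\gamma\gamma^T+h\Pi$ is a barrier for a small fixed~$h$. By continuity in $\gamma$, it is also a barrier for distinct sizes close enough to equal. For those sizes $\tau_1\le\lambda(\gamma_1^2+h)<1$, so $\lambda_1\ge(1-\eta)q^2\ge(1-\eta)\Lambda_1$.

For the second example take $\gamma_1$ small, $\gamma_2\le\gamma_1^3$, and $\lambda=(1+\eta)/(\e\gamma_1^2)$. For $b>1$ we have $K_{1b}\le\lambda\gamma_b\le\gamma_1$. Suppose $\tau_1\le2$. The function $g=\e^{u_1\cdot y}$ has $\E[\mu_1g]=\gamma_1\e^{3\tau_1/2}$ and $\E g^2=\sum_b\gamma_b\e^{2K_{1b}+2\tau_1}$. By Cauchy--Schwarz,
\begin{equation}
\tau_1\ge\frac{\lambda(\E[\mu_1g])^2}{\E g^2}\ge\frac{1+\eta}{\gamma_1\e^4+\e^{2\gamma_1}}\;\e^{\tau_1-1}.
\end{equation}
For small $\gamma_1$ this contradicts $\e^{\tau_1-1}\ge\tau_1$. So group 1 is not hidden, and $\lambda_1<\lambda$.
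\end{proof}

The jump is present at finite degree as well as in the limit. Suppose $\gamma_a\Lambda_a\ge3T_0$, fix a large $\cout$, and vary $\epsilon$ so that $\lambda$ runs from $\Lambda_a/3$ to $2\Lambda_a$. Group $a$ starts hidden and ends found, and Theorem~\ref{thm:aon} forbids the values in between. So $R_a$ is a discontinuous function of~$\epsilon$.

As an example, take power-law sizes $\gamma_a\propto a^{-\alpha}$ with fixed $\alpha>1$. For $1\ll a\le q/2$ we have $\Lambda_a\asymp a^{1+\alpha}$ and $\gamma_a\Lambda_a\asymp a$. These groups are therefore detected in a staircase of first-order transitions, with group $a$ appearing at $\lambda\asymp a^{1+\alpha}$.

\section{The fate of the critical point}
\label{sec:critical}

We can now say how unequal the groups must be for the transitions to disappear.

\begin{theorem}
\label{thm:kappa}
Consider any number of groups with distinct sizes.

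(a) Suppose $\kappa\le1.02$. Then for every $\lambda>0$ the equation $M=\Phi(\lambda M)$ has a unique solution, which depends smoothly on~$\lambda$. Moreover $\Tr(M^+-\Mloc)\to0$ as $\cout\to\infty$ at fixed~$\lambda$. By Eq.~\eqref{eq:oracle}, local belief propagation recovers the exact posterior marginals in this limit.

(b) For each $\eta\in(0,\frac1{20}]$ there is a $\kappa_0$ with the following property. Suppose $\kappa\ge\kappa_0$, and let $a$ satisfy $\Gamma_a=\kappa\gamma_a$. Then group $a$ has the transition of Theorem~\ref{thm:where}. Moreover, fix $\lambda$ with $\kappa/4\le\lambda\gamma_a\le\kappa/3$ and take $\cout$ large enough. Then an exhaustive search returns, with probability tending to one as $n\to\infty$, a set of nodes with precision and recall at least $1-\eta$ for some group $b$ whose local accuracy is $R_b\le\eta$.
\end{theorem}

The equally spaced sizes of Ref.~\cite{ZMN} are the numbers $[1+\delta(a-\frac{q+1}2)]/q$, with $0<\delta<2/(q-1)$. The largest is below $2/q$, so $\kappa>q/2$. Part (b) therefore applies to every value of the asymmetry $\delta$ as soon as $q\ge2\kappa_0$.

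\subsection{Well-separated sizes}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}(a)]
The hypothesis says that $\sum_{b>a}\gamma_b\le r\gamma_a$ for all $a$, with $r=\frac1{50}$. We work at $M_\lambda$, and first show by induction on $a$ that every group with $T_a\ge1$ is good. A larger group $b$ has $T_b\ge\gamma_b/\gamma_a\ge50^{a-b}$, so it is good by the inductive hypothesis. The function $\sqrt x\,\e^{-x/12}$ decreases for $x\ge6$. Equation~\eqref{eq:conf} therefore gives
\begin{equation}
1-R_a=\frac1{\gamma_a}\sum_{b\ne a}\E[\mu_a\mu_b]\le r+\frac12\sum_{k\ge1}50^{k/2}\exp(-50^k/12)<0.08,
\end{equation}
where the smaller groups were bounded using $\E[\mu_a\mu_b]\le\gamma_b$. This completes the induction.

For a group with $T_a\ge1$, we now apply Eq.~\eqref{eq:conf} to the set of all smaller groups, using $m_a$, and to each larger group $b$, using~$m_b$. Since $\frac12x\e^{-x/12}\le6/\e$,
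\begin{equation}
T_a(1-R_a)\le\tfrac12\sqrt r\,T_a\e^{-T_a/12}+\tfrac12\sum_{b<a}r^{(a-b)/2}\,T_b\e^{-T_b/12}
\le\frac6\e\Bigl(\sqrt r+\frac{\sqrt r}{1-\sqrt r}\Bigr)<0.7 .
\end{equation}
A group with $T_a<1$ trivially has $T_a(1-R_a)<1$. Hence $\theta=\max_aT_a(1-R_a)<1$.

Consider any $M\in\cA$ with $M\succeq M_\lambda$. At this point, Eqs.~\eqref{eq:norm} and~\eqref{eq:Cbounds} and the monotonicity of $\Phi$ give
\begin{equation}
\|\cL\|\le\lambda\max_a\E[\mu_a(1-\mu_a)]=\lambda\max_a\bigl(\gamma_a-\Phi(\lambda M)_{aa}\bigr)\le\theta .
\end{equation}
So $M\mapsto\Phi(\lambda M)$ is a strict contraction on a convex set that contains all its fixed points. The fixed point is therefore unique, and it is smooth in $\lambda$ by the implicit function theorem. By Lemma~\ref{lem:clt}, every limit point of $\Mloc$ or $M^+$ is a fixed point, so both converge to~$M_\lambda$.
\end{proof}

\subsection{Crowded sizes}

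The global algorithm uses belief propagation to remove the groups that can be found locally, and then searches what is left for a subgraph of extreme density. The second stage is the union-bound argument familiar from the case of one group~\cite{Montanari}.

\begin{proof}[Proof of Theorem~\ref{thm:kappa}(b)]
Since $\gamma_a\Lambda_a\ge\kappa$, Theorem~\ref{thm:where} applies when $\kappa_0$ is large. For the second claim it is enough, by compactness, to treat models far along a sequence that converges to a limit state.

At the given $\lambda$ group $a$ is inactive, and hence hidden. So the front satisfies $i\le a$ and $T_i\ge\kappa/4$, and Proposition~\ref{prop:main}(ii) applies. With $G$ as in that proposition, let $W$ be the set of nodes whose beliefs satisfy $\mu_G(t)<\frac12$. We apply Markov's inequality to the bounds $1-R_b\le\e^{-T_b/13}$ for $b\in G$ and $\E_i\mu_G\le1/T_i$. When $\kappa_0$, the degree, and $t$ are large, the following then hold with high probability. The set $W$ contains at most a fraction $\e^{-T_b/14}$ of each group $b\in G$, and it contains at least $\rho n$ nodes of group~$i$, where $\rho=(1-\eta/2)\gamma_i$.

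The algorithm returns the subset $U\subseteq W$ of size $\lfloor\rho n\rfloor$ that maximizes $\epsilon E(U)$, where $E(U)$ is the number of edges inside~$U$.

Condition on the group assignments. Let $\mathcal U$ be the family of all sets of this size that contain at most a fraction $\e^{-T_b/14}$ of each group $b\in G$. This family does not depend on the edges, and with high probability it includes every set that the algorithm examines. The groups outside $G$ have total size at most $\Gamma_i\le\kappa\gamma_i$. A set of $N$ elements has at most $(\e N/k)^k$ subsets of size at most $k$, so
\begin{equation}
\frac1n\log|\mathcal U|\le\gamma_i\log(\e\kappa)+\sum_{b\in G}\gamma_b\Bigl(1+\frac{T_b}{14}\Bigr)\e^{-T_b/14}+o(1)\le\gamma_i(2+\log\kappa)+o(1).
\label{eq:entropy}
\end{equation}
Here we used Eq.~\eqref{eq:count}, by which the sum is at most $1/\lambda=\gamma_i/T_i$.

If $U$ has $w_bn$ nodes in group $b$, then $E(U)$ is a sum of independent Bernoulli variables with mean $\frac n2(\cout\rho^2+\epsilon\sum_bw_b^2)+O(1)$. At large degree $|\epsilon|\le\cout/2$. By the Chernoff bound, $E(U)$ differs from its mean by more than $\eta|\epsilon|\rho^2n/8$ with probability at most
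\begin{equation}
2\exp(-\eta^2\lambda\rho^2n/192)\le2\exp(-\eta^2\kappa\gamma_in/1000).
\end{equation}
For large $\kappa_0$ this outweighs Eq.~\eqref{eq:entropy}, so with high probability no set in $\mathcal U$ has such a deviation.

Now compare the output with a subset of $W$ of the same size lying entirely in group~$i$. The output must satisfy $\sum_bw_b^2\ge(1-\eta/2)\rho^2-o(1)$. Hence some group $b$ has
\begin{equation}
w_b\ge(1-\eta/2)\rho-o(1)=(1-\eta+\eta^2/4)\gamma_i-o(1).
\end{equation}
This group is not in $G$, since those groups contribute at most $\gamma_i/T_i+o(1)$. So $b\ge i$ and $\gamma_b\le\gamma_i$, and precision and recall are both at least $1-\eta$. Finally, $b$ is hidden and $\gamma_b\ge\gamma_i/2$, so $R_b\le2/T_b\le16/\kappa\le\eta$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have analyzed local community detection in the planted partition model with arbitrary distinct group sizes. At large degree, each group with $\gamma_a\Lambda_a$ large is detected in an all-or-nothing jump. The jump is triggered when the local signal-to-noise ratio of some group reaches approximately one, and it lies asymptotically between $\Lambda_a/\e$ and~$\Lambda_a$. The Kesten--Stigum threshold and the threshold for a single hidden group are the two extreme cases of this rule. Up to an absolute constant, the crowding number decides whether there is any transition and whether global inference can beat local inference. This establishes, for crowded size distributions at large degree, the local/global distinction proposed in Ref.~\cite{ZMN}. It also shows that the critical point found there for five equally spaced groups has no large-degree counterpart when the groups are sufficiently numerous.

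The results have several limitations. Only Theorem~\ref{thm:any} holds at every degree; the degree needed in the others depends on the sizes and on~$\lambda$. Our proofs give very large values for $T_0$ and $\kappa_0$, so they do not decide cases with a handful of comparable groups, such as the reported boundary between four and five groups. The planted coloring case $\cin=0$ is excluded. Finally, our impossibility results concern local algorithms, and we make no claim about other polynomial-time algorithms.

\end{document}
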